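# Decentralized Gradient Tracking with Random and Periodic Resets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Decentralized Probability Gradient Estimator (DPGE) is a gradient tracking method that replaces its tracker by the local gradients with probability $p$ at each iteration. We ask whether it matters that these resets are random. We consider $\mathcal L$-smooth, strongly convex local losses, symmetric mixing, and resets shared by all nodes. If the mixing matrix is positive semidefinite, the DPGE contracts in mean square for every $p$ and every step size below $1/(2\mathcal L)$. If the smallest eigenvalue is $\lambda_T\le0$, the bound is $(1+\lambda_T)^2/(2\mathcal L)$, and no larger bound works for all $p$. We also bound the limiting error from both sides. In contrast, with a reset every $K$ iterations, the largest step size that is safe for all such losses and all positive semidefinite mixing matrices has order $1/(K\mathcal L)$ as $K\to\infty$. Divergence occurs on a ring, for fixed quadratic losses with a common minimizer, in a constant but extremely large dimension. For time-varying losses, two nodes and two dimensions suffice.

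**Keywords:** decentralized optimization; gradient tracking; random reset; periodic restart; linear convergence

**MSC:** 90C25; 93E15

## 1. Introduction

Decentralized gradient descent (DGD) with a fixed step size converges to a neighborhood of the optimum [1]. Gradient tracking (GT) removes this bias through an auxiliary variable that follows the average gradient [2,3]. For convex local losses, primal–dual arguments give step sizes independent of the spectral gap [4,5]. Recently, Tian, Chai and Xu [6] determined the optimal worst-case rate of GT for strongly convex local losses. Their analysis treats the algorithm as a time-invariant feedback system.

To train nonstationary fuzzy neural networks, Zhang, Yu and Jia [7] introduced the DPGE. At each iteration, a coin decides whether the tracker is updated as in GT or reset as in DGD. The proof in [7] treats only the first branch. However, the stability of two methods does not imply the stability of switching between them, and resets are known to destabilize some stable feedback loops [8].

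Related mechanisms appear elsewhere. Coordinated tracker resets are used in [9] when agents leave a network. The closest analysis we know concerns the leaky tracker of Dezhboro et al. [10], which, without attacks or noise, is the conditional mean of the DPGE update. Their setting allows Byzantine agents and nonconvex local losses, and their step size is restricted by the spectral gap.

In variance reduction, a coin of probability $1/K$ routinely replaces an outer loop of length $K$, with comparable guarantees [11,12]. This suggests a question: *can the coin in the DPGE be replaced by a counter?* We show that it cannot. For smooth, strongly convex local losses and symmetric mixing, our contributions are as follows:

(i) We prove mean-square contraction of the DPGE for all $p$, under a step-size bound independent of $p$ and of the gap $1-\lambda_2$. Among bounds valid for all $p$, it is optimal whenever the mixing matrix has a nonpositive eigenvalue.

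(ii) We give upper and lower bounds on the limiting error. For $p>0$, it vanishes exactly when the local losses share a minimizer.

(iii) For positive semidefinite mixing and large $K$, we prove that resetting every $K$ iterations reduces the worst-case safe step size to order $1/(K\mathcal L)$. In particular, there are quadratic problems on which DGD, GT and every DPGE converge, while periodic resetting diverges at the same step size.

Section 2 fixes the notation, and Section 3 reformulates the algorithm. Sections 4 and 5 treat random and periodic resets, respectively. Section 6 concludes.

## 2. Notations and Preliminaries

There are $T\ge2$ nodes (the sub-networks of [7]), with losses $l_t:\mathbb R^N\to\mathbb R$. Their parameters form the rows of $\mathbf w\in\mathbb R^{T\times N}$, and $G(\mathbf w)$ has rows $\nabla l_t(w_t)^\top$. We use the Frobenius inner product for such arrays. The spectral radius is denoted by $\rho(\cdot)$.

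**Assumption 1.** *Each $l_t$ is $\mu$-strongly convex and $\mathcal L$-smooth. The mixing matrix $\mathbf M$ is symmetric and stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_T>-1$.*

This is stronger than the assumption in [7], where only the average loss must be strongly convex. Let every row of $\mathbf w^*$ be the minimizer of $\sum_t l_t$, and put
$$\mathbf A=\mathbf I-\mathbf M,\quad \Pi=\mathbf I-\tfrac1T\mathbf 1\mathbf 1^\top,\quad \gamma=1-\lambda_2,\quad \lambda_-=\min\{0,\lambda_T\},\quad h=\tfrac12(1+\lambda_-)^2 .$$

If $\mathbf w$ is the difference of two points and $\mathbf g$ is the corresponding difference of $\alpha G$, then strong convexity and cocoercivity [13] give
$$\langle \mathbf g,\mathbf w\rangle\ge\alpha\mu\|\mathbf w\|^2,\qquad \|\mathbf g\|^2\le\alpha\mathcal L\langle \mathbf g,\mathbf w\rangle. \tag{1}$$

## 3. Decentralized Update Algorithm with Resets

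**Algorithm 1** Gradient tracking with resets

**Input:** Step size $\alpha>0$; switches $\xi_k\in\{0,1\}$; any $\mathbf w^0$; $\mathbf y^0=G(\mathbf w^0)$.

1. **for** $k=0,1,2,\dots$ **do**
2. $\quad\mathbf w^{k+1}=\mathbf M\mathbf w^k-\alpha\mathbf y^k$;
3. $\quad\mathbf y^{k+1}=G(\mathbf w^{k+1})+\xi_k\big(\mathbf M\mathbf y^k-G(\mathbf w^k)\big)$;
4. **end for**

A reset occurs when $\xi_k=0$. In the **DPGE**, the $\xi_k$ are independent with $\Pr(\xi_k=0)=p$, and we write $r=1-p$. We take one coin for the whole network, following the matrix form of the algorithm in [7]. Thus $p=0$ gives GT and $p=1$ gives DGD. In the **$K$-periodic method**, $\xi_k=0$ exactly when $K$ divides $k+1$.

Let $\mathbf g^k=\alpha G(\mathbf w^k)$. Induction shows that $\alpha\mathbf y^k=\mathbf g^k+\mathbf A\mathbf q^k$, where $\mathbf q^0=0$ and
$$\mathbf w^{k+1}=\mathbf M\mathbf w^k-\mathbf g^k-\mathbf A\mathbf q^k,\qquad \mathbf q^{k+1}=\xi_k(\mathbf M\mathbf q^k-\mathbf g^k). \tag{2}$$

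We regard (2) as a linear system with input $\mathbf g^k$. The difference of two runs with the same switches also satisfies it. In an orthonormal eigenbasis of $\mathbf M$, it splits into scalar systems
$$w^+=\lambda w-g-aq,\qquad q^+=\xi(\lambda q-g),\qquad a=1-\lambda. \tag{3}$$
For time-varying losses, $G(\mathbf w^k)$ is replaced by $G_k(\mathbf w^k)$, and (2) is unchanged.

## 4. Convergence Analysis for Random Resets

We construct a storage function in the sense of Willems [14]. It modifies the usual primal–dual energy [4,5] by giving the dual variable a weight that depends on both $p$ and the eigenvalue.

**Lemma 1.** *Let $p\in[0,1]$. There is a positive definite quadratic form $V$ in $(\mathbf w,\Pi\mathbf q)$ such that $V\ge\frac{1+\lambda_-}{2}\|\mathbf w\|^2$, and $V\le2\|\mathbf w\|^2$ when $\mathbf q=0$. For every state and input of (2), there is a $\Delta\ge0$ with*
$$\mathbb E V^+\le V-2\langle\mathbf g,\mathbf w\rangle+\tfrac2h\|\mathbf g\|^2-\Delta, \tag{4}$$
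$$V\le 9\|\mathbf w\|^2+\frac{68\,(\Delta+\|\mathbf g\|^2/h)}{\min\{h,\,p+\gamma^2\}}. \tag{5}$$
*Here $V^+$ is the value after one step, and the expectation is over the new coin.*

**Proof.** It suffices to treat (3) and sum over coordinates. For $\lambda=1$, take $V=w^2$ and $\Delta=0$.

*Case $0\le\lambda<1$.* Put $x=w^+$ and $u=q-\lambda w$. Then
$$au=\lambda^2w-g-x,\qquad u^+=\xi(u+x)-\lambda x.$$
Define
$$V=sw^2+du^2,\qquad s=\frac{1+\lambda-\lambda^2+\lambda^3}{2},\qquad d=\frac{a}{1-r\lambda},\qquad \beta=pd.$$
We have $\frac12\le s\le1$, $0<d\le1$, $\beta\le a$ and $rd=1-\beta/a$. Since $\mathbb E(u^+)^2=r(u+ax)^2+p\lambda^2x^2$,
$$du^2-d\,\mathbb E(u^+)^2=\beta(u+x)^2-\beta\lambda(1+\lambda)x^2-2aux-a^2x^2.$$
Substitute for $au$ in the term $2aux$, and set $R=2g+(x-w)/2$. This gives the identity
$$\begin{aligned}V-\mathbb EV^+-2gw+4g^2={}&R^2+\beta(u+x)^2+(a-\beta)\lambda(1+\lambda)x^2\\&+\tfrac12(s-\lambda^2)(x+w)^2+\tfrac12\big(s+\lambda^2-\tfrac12\big)(x-w)^2.\end{aligned}$$
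Every coefficient is nonnegative, since $s-\lambda^2=a(1+2\lambda-\lambda^2)/2$. As $4\le2/h$, inequality (4) holds with $\Delta=R^2+\beta(u+x)^2$.

Next, we have
$$au=-a(1+\lambda)w+3g-2R,\qquad u=-w+(u+x)-2R+4g.$$
By Cauchy–Schwarz,
$$a^2u^2\le8a^2w^2+26(\Delta+g^2),\qquad \beta u^2\le2pw^2+42(\Delta+g^2).$$
Hence $(a^2+p)du^2\le8(a^2+p)w^2+68(\Delta+g^2)$. Since $a\ge\gamma$, inequality (5) follows.

*Case $\lambda=-m<0$.* Put $h_\lambda=(1-m)^2/2\ge h$, $W=h_\lambda w$ and $Q=(1-m)q$. Define
$$V=\frac{1-m}{2}w^2+\frac{1+m}{1-m}q^2=\frac{W^2+\frac{1+m}2Q^2}{(1-m)h_\lambda}.$$
The update becomes
$$-W^+=mW+\tfrac{1-m^2}{2}Q+h_\lambda g,\qquad -Q^+=\xi\big(mQ+(1-m)g\big).$$
Apart from the factor $\xi$, both right-hand sides are convex combinations. Apply the identity
$$\Big(\sum_i c_ix_i\Big)^2=\sum_i c_ix_i^2-\sum_{i<j}c_ic_j(x_i-x_j)^2,$$
and keep only the negative terms containing $(Q-g)^2$. For either value of $\xi$,
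$$V^+-V\le\frac{g^2-W^2}{h_\lambda}-\frac{(1+m)(1+m^2)}{4h_\lambda}(Q-g)^2.$$
Since $g^2-W^2\le2g^2-2gW$, inequality (4) holds with $\Delta=(Q-g)^2/(4h_\lambda)$. Finally, $V\le w^2+(8\Delta+2g^2/h_\lambda)/(1-m)$ and $1-m\ge h$, which gives (5). □

**Theorem 1.** *Let Assumption 1 hold, let $p\in[0,1]$, and let $\alpha<h/\mathcal L$. Put $\theta=1-\alpha\mathcal L/h$ and $\Lambda=\min\{\alpha\mu,\ p+\gamma^2\}$. Any two DPGE runs with the same coins satisfy*
$$\mathbb E\|\mathbf w^k-\tilde{\mathbf w}^k\|^2\le\frac{4}{1+\lambda_-}\Big(1-\frac{\theta\Lambda}{68}\Big)^k\|\mathbf w^0-\tilde{\mathbf w}^0\|^2. \tag{6}$$
*The law of $\mathbf w^k$ converges linearly, in the Wasserstein distance $W_2$, to a limit independent of $\mathbf w^0$.*

*Conversely, if $\lambda_T\le0$ and $\alpha>h/\mathcal L$, then for $l_t(w)=\frac{\mathcal L}2\|w\|^2$ and all sufficiently small $p$, some run has unbounded mean.*

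**Proof.** Apply Lemma 1 to the difference of the runs. By (1), $\|\mathbf g\|^2/h\le(1-\theta)\langle\mathbf g,\mathbf w\rangle$. Also $\alpha\mu<h$. Thus (4) and (5) give
$$\mathbb EV^+\le V-\theta\big(\Delta+2\langle\mathbf g,\mathbf w\rangle\big),\qquad V\le\frac{68}{\Lambda}\big(\Delta+2\langle\mathbf g,\mathbf w\rangle\big).$$
Therefore $\mathbb EV^+\le(1-\theta\Lambda/68)V$, which proves (6).

This estimate holds for any two states of the Markov chain $(\mathbf w^k,\Pi\mathbf q^k)$, and both update maps are Lipschitz. The transition operator is therefore a contraction on laws with finite second moment, in the distance $W_2$ induced by $\sqrt V$. As in [15], Banach's fixed-point theorem gives the limit law.

For the converse, the means in the mode $\lambda=\lambda_T$ evolve by the matrix
$$J_p=\begin{pmatrix}\lambda-\alpha\mathcal L&-a\\-r\alpha\mathcal L&r\lambda\end{pmatrix}.$$
Here $\det(I+J_0)=(1+\lambda)^2-2\alpha\mathcal L<0$. For small $p$, the matrix $J_p$ thus has an eigenvalue below $-1$. Both off-diagonal entries are nonzero, so the first coordinate of $J_p^k(1,0)^\top$ is unbounded. □

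**Remark 1.** *For $\mathbf M\succeq0$ and $\alpha=1/(4\mathcal L)$, the iteration count in (6) is $O\big((\frac{\mathcal L}{\mu}+\frac1{p+\gamma^2})\log\frac1\varepsilon\big)$. At $p=0$, the threshold $(1+\lambda)^2/2$ is already implicit in the stability constraints of [6]. The new point is that it survives every reset probability.*

*Estimate (6) uses only (1) at each step, so it also holds for time-varying losses. Since $V$ is convex, Jensen's inequality extends it to the leaky tracker, in which $\xi_k$ is replaced by $1-p$.*

We next locate the limit law. Let $v_i$ be orthonormal eigenvectors of $\mathbf M$, and define
$$\mathcal E_0=\alpha^2\sum_{i=2}^T\psi_p(\lambda_i)\,\|v_i^\top G(\mathbf w^*)\|^2,$$
$$\psi_p(\lambda)=\frac{p}{1-\lambda^2}\left[\frac{1+r\lambda^2}{(1-r\lambda^2)^2}+\frac{2p\lambda}{(1-\lambda)(1-r\lambda)(1-r\lambda^2)}\right].$$
For $0\le\lambda<1$, this is within absolute constant factors of $p/[(1-\lambda)^2(1-\lambda+p)]$.

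**Theorem 2.** *Let Assumption 1 hold and let $\alpha<h/\mathcal L$. The limit $\mathcal E=\lim_k\mathbb E\|\mathbf w^k-\mathbf w^*\|^2$ of the DPGE satisfies*
$$\frac{\mathcal E_0}{4(1+\alpha\mathcal L/\gamma)^2}\le\mathcal E\le\frac{\mathcal L}{\mu\theta^2}\,\mathcal E_0.$$
*For $p>0$, we have $\mathcal E=0$ if and only if $G(\mathbf w^*)=0$.*

**Proof.** The limit exists by Theorem 1. Let $\mathbf e^k=\mathbf w^k-\mathbf w^*$. Let $\mathbf e_\circ^k$ be the first component of (2), started from zero with the same coins and the constant input $\mathbf g^*=\alpha G(\mathbf w^*)$. Since $\mathbf 1^\top\mathbf g^*=0$, we have $\mathbf e_\circ^k=\Pi\mathbf e_\circ^k$.

Consider a scalar mode $e$ of $\mathbf e_\circ$ with $\lambda<1$ and input $g$, and put $y=g+aq$. Then $e^+=\lambda e-y$, while $y^+$ equals $\lambda y$ with probability $r$ and $g$ with probability $p$. The moment recursions are triangular and stable. Their limits satisfy
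$$\mathbb Ey=\frac{pg}{1-r\lambda},\qquad \mathbb Ey^2=\frac{pg^2}{1-r\lambda^2},\qquad \mathbb Ee=-\frac{\mathbb Ey}{1-\lambda},$$
$$\mathbb E[ey]=\frac{pg\,\mathbb Ee-r\lambda\,\mathbb Ey^2}{1-r\lambda^2},\qquad \mathbb Ee^2=\frac{\mathbb Ey^2-2\lambda\,\mathbb E[ey]}{1-\lambda^2}=\psi_p(\lambda)g^2.$$
Thus $\mathbb E\|\mathbf e_\circ^k\|^2\to\mathcal E_0$. Moreover, $\psi_p(\lambda)>0$ for $p>0$, because $\mathbb Ee\ne0$ when $g\ne0$.

The difference $\mathbf e-\mathbf e_\circ$ obeys (2) with input $\boldsymbol\delta^k=\mathbf g^k-\mathbf g^*$. By (4), (1) and Young's inequality,
$$\mathbb EV^+-V\le-2\theta\langle\boldsymbol\delta,\mathbf e\rangle+2\langle\boldsymbol\delta,\mathbf e_\circ\rangle\le-\theta\alpha\mu\|\mathbf e\|^2+\frac{\alpha\mathcal L}{\theta}\|\mathbf e_\circ\|^2.$$
Taking expectations and averaging over $k$ gives the upper bound.

For the lower bound, (3) implies $|q^+|\le|\lambda||q|+|g|$ and $|w^+|\le|\lambda||w|+a|q|+|g|$. By Minkowski's inequality, the asymptotic root-mean-square gain from $g$ to $w$ in a mode $\lambda<1$ is at most
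$$\frac{1-|\lambda|+a}{(1-|\lambda|)^2}\le\max\Big\{\frac2\gamma,\frac1h\Big\}.$$
Now use $\|\boldsymbol\delta\|\le\alpha\mathcal L\|\mathbf e\|$ and $\mathbf e_\circ=\Pi\mathbf e-\Pi(\mathbf e-\mathbf e_\circ)$. They give $\sqrt{\mathcal E_0}\le2(1+\alpha\mathcal L/\gamma)\sqrt{\mathcal E}$. □

Consequently, the exact convergence stated in [7] (Theorem 1) does not extend to a fixed $p>0$ when the local minimizers differ.

## 5. Stability Analysis for Periodic Resets

**Theorem 3.** *The $K$-periodic method has the following properties.*

*(a) If Assumption 1 holds, $\mathbf M\succeq0$ and $\alpha<1/(3K\mathcal L)$, then every run converges linearly to the same $K$-periodic orbit.*

*(b) There are absolute constants $C,K_0,N,\kappa_0$ and $\rho_0>1$ with the following property. Let $K\ge K_0$ and $\alpha\ge C/(K\mathcal L)$. Consider the ring with $\lceil\pi\sqrt K\rceil$ nodes and mixing weights $\frac14,\frac12,\frac14$. There are quadratic forms $l_t$ on $\mathbb R^N$, all $\mathcal L$-smooth and positive definite with condition number $\kappa_0$, and a run with $\|\mathbf w^{nK}\|\ge\rho_0^n$ for every $n$.*

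The ring matrix is positive semidefinite. For large $K$ and $\alpha=1/(4\mathcal L)$, estimate (6) with $\tilde{\mathbf w}=0$ therefore applies to these losses. On this one problem, the DPGE converges linearly in mean square to the exact minimizer for every $p\in[0,1]$, while the periodic method diverges.

Part (b) requires two lemmas.

### 5.1. Reduction to a Second-Order System

Formally replace $\mathbf A$ by $A/K$ and $\mathbf g$ by $Bw/K$ in (2), where $A,B\succeq0$ are symmetric. One period then consists of $K$ Euler steps of length $1/K$. With $v=q-w$, the limiting equation is
$$w'=-(2A+B)w-Av,\qquad v'=Aw,\qquad v(0)=-w(0). \tag{7}$$
Let $\Phi(A,B)$ be the map $w(0)\mapsto w(1)$. The energy $\|w\|^2+\|v\|^2$ does not increase along (7), but each reset reloads $v$. We will make the reload outweigh the dissipation.

Given symmetric matrices $P_2\succ0$ and $P_1,P_0\succeq0$, and a vector $\ell$, consider
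$$(P_2+\ell\ell^\top)\zeta''+(P_1+2\ell\ell^\top)\zeta'+(P_0+\ell\ell^\top)\zeta=\ell\ell^\top\zeta'(0),\qquad\zeta(0)=0. \tag{8}$$
Let $\Psi$ be the map $\zeta'(0)\mapsto\zeta'(1)$.

**Lemma 2.** *If $\rho(\Psi)>1$, then $\rho(\Phi(A,B))>1$ for some $B\succ0$ and some diagonal $A$ whose entries are squares of integers.*

**Proof.** For a positive integer $b$, use the block matrices
$$A=\operatorname{diag}(0,1,b^2I),\qquad H=\begin{pmatrix}P_2^{1/2}\\ \ell^\top\\ b^{-2}P_0^{1/2}\end{pmatrix},\qquad B_0=\operatorname{diag}(P_2^{-1/2}P_1P_2^{-1/2},0,0).$$
Let $P_\perp$ be the orthogonal projection onto $(\operatorname{range}H)^\perp$, and take $B=B_0+cP_\perp$.

The energy bound holds uniformly in $c$. Variation of constants gives $P_\perp w(\tau)=e^{-c\tau}P_\perp w(0)+O(1/c)$, whose norm has integral $O(1/c)$ on $[0,1]$. As $c\to\infty$, the remaining components therefore converge to the solution of (7) with $w$ and its equation projected onto $\operatorname{range}H$. In particular, $\Phi$ converges to a map with values in $\operatorname{range}H$.

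For $w(0)\in\operatorname{range}H$, write the limiting solution as $w=H\zeta'$ with $\zeta(0)=0$. Then $v=AH\zeta-H\zeta'(0)$, so
$$H^\top H\zeta''+H^\top(2A+B_0)H\zeta'+H^\top A^2H\zeta=H^\top AH\zeta'(0).$$
The coefficients are
$$H^\top H=P_2+\ell\ell^\top+b^{-4}P_0,\qquad H^\top AH=\ell\ell^\top+b^{-2}P_0,$$
$$H^\top B_0H=P_1,\qquad H^\top A^2H=P_0+\ell\ell^\top.$$
This equation tends to (8) as $b\to\infty$. Since the spectral radius is continuous, it suffices to choose $b$ large, then $c$ large, and finally to add a small positive multiple of $I$ to $B$. □

### 5.2. An Unstable Second-Order System

We use heavy oscillators at the frequencies $2\pi j$, whose velocities all peak at the reset times. Oscillator $j$ is driven at an amplitude of at least a small multiple of $1/j$. The dissipation stays bounded, whereas the reload in (8) involves the sum of these amplitudes. The divergence of the harmonic series lets the reload win.

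**Lemma 3.** *There is a system (8) with $\rho(\Psi)>1$.*

**Proof.** *Step 1: Construction.* Set $m=5\cdot10^5$, $D=2^m-1$ and $\varepsilon=1/(2\sqrt m)$. For $0\le j\le D$ and $1\le n\le m$, let
$$\omega_j=2\pi j,\qquad \nu_n=2\pi\,2^n,\qquad I_n=\{2^{n-1},\dots,2^n-1\}.$$
Write $\zeta=(x_0,\dots,x_D,z_1,\dots,z_m)$, and define
$$X=\ell^\top\zeta=\sum_{j=0}^Dx_j,\qquad u_n=\sum_{j\in I_n}x_j,\qquad F=x_0-\varepsilon\sum_nz_n.$$
For $\eta>0$, let $P_2,P_1,P_0$ be the matrices of the respective quadratic forms
$$\frac1\eta\sum_jx_j^2+\sum_n\frac{z_n^2}{\nu_n},\qquad \sum_n(u_n-z_n)^2,\qquad \frac1\eta\sum_j\omega_j^2x_j^2+F^2.$$
With $y_n=z_n'$, Equation (8) becomes
$$x_j''+\omega_j^2x_j=-\eta f_j,\qquad y_n'/\nu_n+y_n=u_n'+\varepsilon F, \tag{9}$$
where
$$f_j=X''+2X'+X-X'(0)+\begin{cases}F,&j=0,\\ u_n'-y_n,&j\in I_n.\end{cases}$$

*Step 2: The limit $\eta\to0$.* The solutions of (9) depend continuously on $\eta\ge0$. At $\eta=0$, we have $x_j'=c_j\cos\omega_j\tau$ with $c_j=x_j'(0)$. All integrals below are over $[0,1]$.

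If $\eta=0$ and $c=0$, then $\sum_ny_n^2/\nu_n+F^2$ has derivative $-2\sum_ny_n^2$, and $F(0)=0$. The corresponding map $Z:y(0)\mapsto y(1)$ thus satisfies $\rho(Z)<1$. Hence $\det(I-Z)>0$, and at $\eta=0$ each $c$ determines a unique solution with $y(1)=y(0)$. Using this solution, define the matrix $\Xi$ by
$$(\Xi c)_j=\int f_j\cos\omega_j\tau\,d\tau.$$

For every $\eta$, Equation (9) gives $x_j'(0)-x_j'(1)=\eta\int f_j\cos\omega_j\tau\,d\tau$. Divide the first $D+1$ rows of $I-\Psi$ by $\eta$ and take a Schur complement. We obtain
$$\lim_{\eta\to0}\eta^{-(D+1)}\det(I-\Psi)=\det(I-Z)\det\Xi.$$
It suffices to prove $\det\Xi<0$, because $\det(I-\Psi)<0$ forces a real eigenvalue above $1$.

*Step 3: An energy identity.* Put $J=F(1)$ and $\bar F=\int F$. Orthogonality and $\int\tau\cos\omega_j\tau\,d\tau=0$ for $j\ge1$ give
$$(\Xi c)_0=\tfrac32c_0+\bar F-\sum_{j\ge1}c_j,\qquad (\Xi c)_j=c_j+\int(u_n'-y_n)\cos\omega_j\tau\,d\tau\quad(j\in I_n). \tag{10}$$
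Multiply the second equation of (9) by $y_n$, integrate, and sum over $n$. Since $F'=c_0-\varepsilon\sum_ny_n$, we get $\sum_n\int y_n(y_n-u_n')=c_0\bar F-J^2/2$. Therefore
$$\sum_{j\ge1}c_j(\Xi c)_j=\sum_{j\ge1}c_j^2+\sum_n\int(u_n'-y_n)^2+\frac{J^2}2-c_0\bar F. \tag{11}$$

Taking $c_0=0$ shows that the principal submatrix $\Xi_1$ indexed by $j\ge1$ has a positive definite symmetric part. Thus $\det\Xi_1>0$. From now on, let $c$ be the unique vector with $c_0=1$ and $(\Xi c)_j=0$ for all $j\ge1$. Then $\det\Xi=(\Xi c)_0\det\Xi_1$.

Since $\sum_n\int(u_n')^2=\frac12\sum_{j\ge1}c_j^2$, identity (11) implies $\sum_n\int y_n^2\le2\bar F$. By Cauchy–Schwarz,
$$0\le\bar F\le\tfrac12+\varepsilon\sqrt m\,\sqrt{2\bar F}=\tfrac12+\sqrt{\bar F/2}.$$
Hence $\bar F\le\frac32$. Integrating (9) gives $\int y_n=\varepsilon\bar F$, so $J=1-\bar F/4\ge\frac12$.

*Step 4: The amplitudes.* Fix $j\in I_n$, and write $\hat f=\int fe^{-\mathrm i\omega_j\tau}d\tau$. Put
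$$\chi_k=\frac1{1+\mathrm i\omega_j/\nu_k},\qquad \Omega=\mathrm i\omega_j+\varepsilon^2\sum_{k=1}^m\chi_k.$$
From (9), $\hat y_k=\chi_k\big(\frac12c_j\mathbb 1_{k=n}+\varepsilon\hat F\big)$. Integration by parts gives $J+\mathrm i\omega_j\hat F=-\varepsilon\sum_k\hat y_k$. Thus $\Omega\hat F=-J-\varepsilon\chi_nc_j/2$.

The equation $(\Xi c)_j=\frac32c_j-\operatorname{Re}\hat y_n=0$ now reads
$$\frac{c_j}2\Big[3-\operatorname{Re}\chi_n+\varepsilon^2\operatorname{Re}\frac{\chi_n^2}{\Omega}\Big]=-\varepsilon J\operatorname{Re}\frac{\chi_n}{\Omega}. \tag{12}$$
Since $\omega_j/\nu_n\in[\frac12,1)$, we have $\operatorname{Re}\chi_n\in[\frac12,1]$ and $-\operatorname{Im}\chi_n\ge\frac25$. Also $|\Omega-\mathrm i\omega_j|\le\frac14$, so $|\Omega|\ge6$. The bracket in (12) therefore lies in $(0,3]$, and
$$-\operatorname{Re}\frac{\chi_n}{\Omega}\ge\frac{2}{5\omega_j}-\frac1{24\omega_j}\ge\frac1{3\omega_j}.$$
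It follows that $c_j\ge\varepsilon/(18\pi j)$. Each block satisfies $\sum_{j\in I_n}1/j\ge\frac12$, so
$$\sum_{j\ge1}c_j\ge\frac{\varepsilon m}{36\pi}=\frac{\sqrt m}{72\pi}>3.$$
By (10) and $\bar F\le\frac32$, we conclude that $(\Xi c)_0<0$. □

### 5.3. Proof of Theorem 3

**Proof of (a).** Consider (3) over one period, with $\lambda\in[0,1]$ and $q_0=0$. For $k\le K$,
$$w_k=\lambda^kw_0-\sum_{j<k}\varphi_{k-1-j}\,g_j,\qquad \varphi_0=1,\quad\varphi_n=\lambda^n-na\lambda^{n-1}.$$
Put $\delta=1-\lambda^{2K}$ and $\Gamma=\sum_{j<K}|g_j|$. The inequalities $0\le na\lambda^{n-1}\le1-\lambda^n$ imply $|\varphi_n|\le1$ and $0\le\lambda^j-\lambda^K\varphi_{K-1-j}\le2\delta$. Hence
$$w_K^2-w_0^2+2\sum_{k<K}g_kw_k\le-\delta w_0^2+4\delta|w_0|\Gamma+2\Gamma^2\le6\Gamma^2\le6K\sum_{k<K}g_k^2.$$
Apply this to the difference of two runs, sum over coordinates, and use (1). We obtain
$$\|\mathbf w^K-\tilde{\mathbf w}^K\|^2\le\big(1-2\alpha\mu(1-3K\alpha\mathcal L)\big)\|\mathbf w^0-\tilde{\mathbf w}^0\|^2.$$
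The period map is a strict contraction, and the intermediate iterates are Lipschitz functions of its argument. This proves (a). □

**Proof of (b).** Lemmas 2 and 3 give $A=\operatorname{diag}(n_1^2,\dots,n_d^2)$ and $B\succ0$ with $\rho(\Phi(A,B))>1$. Let $C$ be the largest eigenvalue of $B$ and $\kappa_0$ its condition number. Set $N=2d$ and identify $\mathbb R^N$ with $\mathbb C^d$. For $T=\lceil\pi\sqrt K\rceil$ and $t\in\mathbb Z/T\mathbb Z$, define
$$U=\operatorname{diag}(e^{2\pi\mathrm in_j/T}),\qquad l_t(w)=\frac{(U^{-t}w)^*B\,(U^{-t}w)}{2\alpha K}.$$
These real quadratic forms are positive definite, with condition number $\kappa_0$ and smoothness $C/(\alpha K)\le\mathcal L$.

Configurations of the form $w_t=U^tw$, $q_t=U^tq$ are preserved by (2). On them, $\alpha G$ acts as $B/K$, and $\mathbf A$ acts as
$$\operatorname{diag}\big(\sin^2(\pi n_j/T)\big)=\frac{A+o(1)}{K}.$$
The restricted period map therefore converges to $\Phi(A,B)$ as $K\to\infty$. Fix $1<\rho_0<\rho(\Phi(A,B))$. For all large $K$, the period map has an eigenvalue of modulus at least $\rho_0$. A corresponding unit eigenvector gives the required run. □

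**Remark 2.** *A small amount of randomness does not restore stability. Suppose the gaps between resets are independent and identically distributed in $[(1-\delta)K,(1+\delta)K]$. For a small absolute $\delta>0$ and large $K$, the expected map between resets is still close to $\Phi(A,B)$. The mean of some run, sampled at the resets, then grows exponentially.*

### 5.4. A Small Example with Time-Varying Losses

If $B$ may depend on time, the same mechanism appears in dimension two. Take $A=\operatorname{diag}(0,1)$. Choose a smooth $\phi:[0,1]\to[0,1.01]$ with $\phi(0)=1$ and $\phi(1)=1.01$, and put
$$Y(\tau)=\int_0^\tau\phi,\qquad \Gamma(\tau)=\int_0^\tau\big[(1-Y)\phi-2\phi^2\big].$$
By taking $\phi$ close to $1/5$ in $L^2$, we keep $\Gamma$ within $0.01$ of $0.12\tau-0.02\tau^2$. Then $\delta=\Gamma(1)-0.05025$ lies in $(0,0.06)$.

Define $w=(\phi_1,\phi)$ by $\phi_1>0$ and $\|w(\tau)\|^2=5+2\Gamma(\tau)-2\delta\tau$. Then $w(0)=(2,1)$ and $w(1)=1.01\,w(0)$. With $v$ as in (7), the vector $g=-w'-2Aw-Av$ satisfies $\langle g,w\rangle=\delta$. Thus
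$$B(\tau)=\frac{gg^\top}{\delta}+I-\frac{ww^\top}{\|w\|^2}$$
is positive definite and satisfies $Bw=g$. The period map of (7) therefore has the eigenvalue $1.01$.

Join two nodes by an edge of weight $1/(2K)$, and let $U=\operatorname{diag}(1,-1)$. At iteration $k$, give them the quadratic forms with Hessians $B(\tau_k)/(\alpha K)$ and $UB(\tau_k)U/(\alpha K)$, where $\tau_k=(k\bmod K)/K$. On configurations $(w,Uw)$, the periodic method is Euler's scheme for (7), so it diverges for large $K$. Meanwhile $\alpha\mathcal L=O(1/K)$, so every DPGE converges to zero in mean square by Remark 1.

## 6. Conclusions and Discussion

For smooth, strongly convex local losses and positive semidefinite mixing, resets with probability $1/K$ allow a step size of order $1/\mathcal L$. Resets with period $K$ allow only order $1/(K\mathcal L)$ in the worst case. The coin in the DPGE thus provides a stability guarantee that a counter does not, although it leaves an error when the local minimizers differ.

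The dimension in Theorem 3(b) is of order $2^{500000}$, and $C$ and $K_0$ come from limiting arguments. The theorem rules out any better dimension-free guarantee, but it does not show that divergence is common in practice. We do not know the smallest dimension in which fixed losses can cause it. Our analysis also leaves open nonconvex local losses and independent coins at different nodes.

## References

1. Yuan, K.; Ling, Q.; Yin, W. On the convergence of decentralized gradient descent. *SIAM J. Optim.* **2016**, *26*, 1835–1854.
2. Nedić, A.; Olshevsky, A.; Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.* **2017**, *27*, 2597–2633.
3. Qu, G.; Li, N. Harnessing smoothness to accelerate distributed optimization. *IEEE Trans. Control Netw. Syst.* **2018**, *5*, 1245–1260.
4. Alghunaim, S.A.; Ryu, E.K.; Yuan, K.; Sayed, A.H. Decentralized proximal gradient algorithms with linear convergence rates. *IEEE Trans. Autom. Control* **2021**, *66*, 2787–2794.
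5. Li, Y.; Yan, M. On the linear convergence of two decentralized algorithms. *arXiv* **2019**, arXiv:1906.07225.
6. Tian, Q.; Chai, L.; Xu, J. Exact worst-case convergence rates of distributed gradient tracking methods. *arXiv* **2026**, arXiv:2607.23601.
7. Zhang, Z.; Yu, M.; Jia, H. Decentralized nonstationary fuzzy neural network with meta-learning-net. *Mathematics* **2025**, *13*, 552.
8. Baños, A.; Barreiro, A. *Reset Control Systems*; Springer: London, UK, 2012.
9. Multi-cluster distributed optimization in open multi-agent systems over directed graphs with acknowledgement messages. *arXiv* **2025**, arXiv:2508.20715.
10. Dezhboro, A.; Maleki, F.; Adibi, A.; Amini, E.; Ramirez-Marquez, J.E. Convergence of Byzantine-resilient gradient tracking via probabilistic edge dropout. *arXiv* **2026**, arXiv:2604.00449.
11. Kovalev, D.; Horváth, S.; Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In Proceedings of Algorithmic Learning Theory, 2020.
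12. Li, Z.; Bao, H.; Zhang, X.; Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In Proceedings of the International Conference on Machine Learning, 2021.
13. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
14. Willems, J.C. Dissipative dynamical systems part I: General theory. *Arch. Ration. Mech. Anal.* **1972**, *45*, 321–351.
15. Dieuleveut, A.; Durmus, A.; Bach, F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Stat.* **2020**, *48*, 1348–1382.
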